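\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}

\title{Single-Machine Scheduling with Limited Depth and Staggered Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch of jobs with unknown sizes in a known range $[s_0,s_1]$ is to be scheduled on one resumable machine to minimize total completion time. A policy has depth $K$ if it serves each job in at most $K$ pieces. When $s_1/s_0=c^K$, common geometric thresholds have depth $K$ and competitive ratio at most $2\sqrt c$. We ask for the best ratio among all policies of that depth, for fixed $c>1$ and $K\to\infty$.

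For deterministic policies and a fixed number $n\ge2$ of jobs, the limit is exactly
\[
\Delta_n(c)=\left(\frac1{n(1-c^{-1/n})}-\frac1{c-1}\right)^{-1}<2+\ln c .
\]
For randomized policies, an oblivious adversary, and batches of arbitrary size, it is exactly $8(c^{1/4}-c^{-1/4})^2/\ln^2c$. For deterministic policies and batches of arbitrary size we do not obtain an exact formula. We show that the asymptotic ratio strictly exceeds both values above, lies between $2\sqrt c-2$ and $2\sqrt c$, and equals $2+\frac12\ln c+O(\ln^2c)$ as $c\downarrow1$. Finally, if each interruption costs $\lambda s_0$ with $0<\lambda\le n$, a suitable member of our randomized family has expected ratio at most $2+(\lambda/n)^{2/3}$, whatever the value of $s_1$.
\end{abstract}

\section{Introduction and contributions}
In the interval-prediction model of \citet{bridges}, a scheduler whose report has failed hands the remaining jobs to a fallback of depth $K$. The fallback runs $K$ rounds. All jobs share the same cumulative service threshold in a round, and the threshold grows by the factor $c=D^{1/K}$, where $D=s_1/s_0$. For $n$ jobs the completion-time coefficient proved there is
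\[
\alpha_n(c)=1+c\,\frac{n-1}{n+1}.
\]
Remark B.3 of that paper shows that geometric spacing minimizes the largest expansion factor among common threshold sequences. It leaves aside all other policies.

We ask what depth $K$ can achieve when nothing else is prescribed. The scheduler may choose thresholds job by job, adapt them to completions, or randomize, provided no job is served in more than $K$ pieces. It is known that logarithmically many interruptions per job are necessary and sufficient for a constant deterministic ratio \citep{mpt,blue}. Our question concerns the exact exchange rate between the two.

The strongest earlier guarantees that we know come from the analysis of $b$-scaling by \citet{lossy}, which extends \citet{restart}. When no work is lost at an interruption, their formulas become $2\sqrt c$ for common thresholds and $2(c-1)/(\sqrt c\ln c)$ for common thresholds with a random shift and a random job order. The optimal policies below instead stagger the thresholds, so that the jobs are spread over the gap between two common thresholds.

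\paragraph{Contributions.}
Items 1--3 concern total completion time with $D=c^K$, $c>1$ fixed, and $K\to\infty$.
\begin{enumerate}[leftmargin=*]
\item For every fixed $n\ge2$, the optimal deterministic ratio tends to $\Delta_n(c)$. It grows at most logarithmically in $c$. More precisely, for all $D$ the least depth that permits ratio $\Delta_n(c)$ is $\log_cD\pm O_c(\log n)$ (Theorem~\ref{thm:fixed}).
\item For batches of arbitrary size, the optimal deterministic ratio is asymptotically larger than $\sup_n\Delta_n(c)$ for every $c$. We determine it within an additive $2$ for every $c$, and to first order as $c\downarrow1$ (Theorem~\ref{thm:any}).
\item For batches of arbitrary size, the optimal randomized ratio against an oblivious adversary tends to
\[
\Gamma(c)=\frac{8(c^{1/4}-c^{-1/4})^2}{\ln^2c}
=2\left(\frac{\sinh(\frac14\ln c)}{\frac14\ln c}\right)^2
\]
(Theorem~\ref{thm:rand}). The lower bound covers adaptive policies, even if only their expected depth is limited.
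\item With an additive interruption price, the randomized policy gives a fallback guarantee that does not depend on $D$ (Theorem~\ref{thm:price} and Proposition~\ref{prop:full}).
\end{enumerate}
Thus, for $c$ near one, the excess over the round-robin ratio $2$ is about $\frac13\ln c$ for a large fixed batch, $\frac12\ln c$ for arbitrary batches, and $\frac1{24}\ln^2c$ with randomization.

\section{Model, depth, and benchmark identities}
\begin{definition}[Instances and policies]
Time is scaled so that $s_0=1$. An instance consists of $n$ jobs, available at time zero, with sizes $p_j\in[1,D]$, where $D>1$. The machine serves at most one job at a time, at unit speed, and service is never lost. A policy knows $n$ and $D$ and learns $p_j$ only when job $j$ completes. Its decisions are measurable functions of the observed history and, if it is randomized, of a seed independent of the instance. It must complete every job.

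An \emph{activation} is a maximal interval in which one job is served. Every run has finitely many activations. Each activation of a job except its last ends in an \emph{interruption}. We write $F=\sum_jC_j$ for total completion time and $P$ for the number of interruptions.
\end{definition}

\begin{definition}[Depth and optimal ratios]
A policy has \emph{depth $K$} if, in every run, each job has at most $K$ activations. Its \emph{ratio} is the supremum of $\E F(p)/\OPT(p)$ over $p\in[1,D]^n$, where $\OPT$ is the clairvoyant optimum. Let $\cR_n(K,D)$ and $\cR_n^{\rm rand}(K,D)$ be the infimal ratios of deterministic and randomized policies of depth $K$. Put
\[
\cR(K,D)=\sup_n\cR_n(K,D),\qquad
\cR^{\rm rand}(K,D)=\sup_n\cR_n^{\rm rand}(K,D).
\]
\end{definition}

Throughout, $c>1$ and $L=\ln c$. The vector of service received so far is denoted by $a$, and $x_{[1]}\ge\dots\ge x_{[n]}$ are the sorted entries of a vector $x$. We repeatedly use that $F$ is the time integral of the number of unfinished jobs.

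\begin{lemma}[Benchmark identities]\label{lem:bench}
For $x\in[0,\infty)^n$ with $W=\sum_jx_j$,
\begin{equation}\label{eq:opt}
\OPT(x)=\sum_ii\,x_{[i]}=W+\sum_{i<j}\min\{x_i,x_j\}\le\frac{n+1}2W .
\end{equation}
For every $y>0$, with the sum taken over all $n^2$ ordered pairs,
\begin{equation}\label{eq:dilate}
\sum_{i,j}\min\{x_i,yx_j\}\le\sqrt y\,\bigl(2\OPT(x)-W\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Shortest-first order is optimal \citep{smith}, which gives the equalities in \eqref{eq:opt}. Bounding each minimum by an average gives the inequality. Let $N(t)=\#\{j:x_j>t\}$. The left side of \eqref{eq:dilate} is $\int_0^\infty N(t)N(t/y)\,dt$. By Cauchy--Schwarz it is at most $\sqrt y\int_0^\infty N^2$, and $\int_0^\infty N^2=2\OPT(x)-W$.
\end{proof}

\begin{lemma}[The coefficient $\Delta_n$]\label{lem:delta}
For $n\ge1$ and $q=c^{-1/n}$,
\begin{equation}\label{eq:delta}
\frac n{\Delta_n(c)}=\frac{\sum_{i=1}^niq^i}{\sum_{i=1}^nq^i}.
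\end{equation}
As $n$ grows, $\Delta_n(c)$ increases to
\[
\Delta_\infty(c)=\left(\frac1L-\frac1{c-1}\right)^{-1}=L+\frac{L^2}{e^L-1-L}<L+2 .
\]
Moreover $\Delta_\infty(c)=2+L/3+O(L^2)$ as $c\downarrow1$.
\end{lemma}
\begin{proof}
Summing the series shows that the right side of \eqref{eq:delta} is $1/(1-q)-n/(c-1)$. The quantity $n(1-c^{-1/n})=\int_0^Le^{-u/n}\,du$ increases from $1-1/c$ to $L$. The last two assertions follow from the exponential series.
\end{proof}

For $n\ge2$, \eqref{eq:delta} shows that $\Delta_n(c)$ takes every value strictly between the round-robin ratio $2n/(n+1)$ and the trivial ratio $n$.

\section{A staggered queue and its guarantee}
\begin{definition}[Policy $Q_c$]
Set $b_k=c^{(k-1)/n}$ for $1-n\le k\le1$, and write $d_k=b_k-b_{k-1}$. The unfinished jobs wait in a queue, initially in label order. The first target is $b_1=1$.

In a \emph{turn} with target $b_k$, serve the head of the queue until it completes or its cumulative service reaches $b_k$. If it completes, remove it and keep the target. Otherwise move it to the back of the queue; call this \emph{rotation $k$}. If $m_k$ jobs are then unfinished, the next target is given by
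\[
d_{k+1}=c^{1/m_k}d_k,\qquad b_{k+1}=b_k+d_{k+1}.
\]
\end{definition}

The policy does not use $D$, and every interruption is a rotation. The growth factor is applied to the gaps between targets. This is what allows the factor to change safely after a completion.

\paragraph{Worked example.}
Take $n=3$, $c=8$, and $p=(5,9,3)$. The first targets are $1,2,4$. Job 1 is rotated at service $1$ and job 2 at service $2$. Job 3 completes at time $6$, so job 1 inherits the target $4$ and is rotated there. Two jobs remain, and the gap $2$ is multiplied by $\sqrt8$. The new target $4+4\sqrt2$ lets jobs 2 and 1 complete at times $16$ and $17$. Hence $F=39$, while $\OPT=28$. The guarantee below is $\Delta_3(8)=21/11$, compared with $\alpha_3(8)=5$.

\begin{theorem}[Staggered-queue bound]\label{thm:queue}
On every instance with $n$ jobs, $F_{Q_c}(p)\le\Delta_n(c)\OPT(p)$. For each real $0<\mu\le n$, the number of rotations of job $j$ at which at least $\mu$ jobs are unfinished is at most
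\begin{equation}\label{eq:count}
\log_cp_j+\left(1+\frac1L\right)\ln\frac n\mu+2+\log_c\frac c{c-1}.
\end{equation}
\end{theorem}
\begin{proof}
Consider a padded schedule that first gives each job $j$ the service $b_{j-n}<1$ and then follows $Q_c$. It has the same turns as the true schedule, and no turn ends earlier. It therefore suffices to bound its cost. The padded schedule has the following invariant: at the start of a turn with target $b_k$ and $m$ unfinished jobs, their cumulative services in queue order are
\begin{equation}\label{eq:inv}
b_{k-m},\,b_{k-m+1},\,\dots,\,b_{k-1}.
\end{equation}
This holds initially and is preserved by both rotations and completions.

We compare the accumulated cost with $\OPT(a)$, which rises from $0$ to $\OPT(p)$. With $q=c^{-1/n}$, the padding costs $n\sum_{i=1}^nq^i$ and raises $\OPT(a)$ to $\sum_{i=1}^niq^i$. The quotient is $\Delta_n(c)$.

Now consider a turn with target $b_k$ and $m$ unfinished jobs. Cost accrues at rate $m$. By \eqref{eq:opt}, the growth rate of $\OPT(a)$ is one plus the number of jobs that have received more service than the running job. By \eqref{eq:inv}, this rate is at least $i$ while the running job crosses $(b_{k-i},b_{k-i+1})$. That interval has length $e_i=d_{k-i+1}$, and the intervals are crossed in the order $i=m,m-1,\dots,1$.

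The number of unfinished jobs has so far been at least $m$, so $e_i/e_{i+1}\le c^{1/m}$. Hence $e_ic^{i/m}$ is nondecreasing in $i$. Chebyshev's sum inequality with weights $c^{-i/m}$ gives
\[
\frac{\sum_{i=1}^mie_i}{\sum_{i=1}^me_i}
\ge\frac{\sum_{i=1}^mic^{-i/m}}{\sum_{i=1}^mc^{-i/m}}
=\frac m{\Delta_m(c)}\ge\frac m{\Delta_n(c)}.
\]
The left side is the time average of $i$ over a full turn. Since $i$ decreases during the turn, the average can only be larger if a completion cuts the turn short. Each turn thus costs at most $\Delta_n(c)$ times its increase in $\OPT(a)$. Summation proves the first claim.

For the second claim, let $k_1<\dots<k_h$ be the rotations in question and put $\mu_r=m_{k_r}\ge\mu$. We may assume $h\ge2$. Invariant \eqref{eq:inv} gives $k_{r+1}-k_r=\mu_{r+1}$, so
\[
\log_c\frac{d_{k_{r+1}}}{d_{k_r}}
=\sum_{k=k_r}^{k_{r+1}-1}\frac1{m_k}
\ge\frac{\mu_{r+1}}{\mu_r}\ge1-\ln\frac{\mu_r}{\mu_{r+1}}.
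\]
Sum over $r\le h-2$. The gaps increase and $d_1\ge(1-1/c)/n$, so
\[
p_j>b_{k_h}-b_{k_{h-1}}\ge\mu\,d_{k_{h-1}}
\ge\frac\mu n\cdot\frac{c-1}c\cdot c^{\,h-2-\ln(n/\mu)}.
\]
Taking logarithms gives \eqref{eq:count}.
\end{proof}

\section{The optimal depth for a given batch size}
An arbitrary policy need not be cyclic, and its successive thresholds need not increase. The next proof deals with this by sorting the service levels at which activations end. Each window of $n$ consecutive levels in the relevant range is at least as favorable to the policy as some state that it actually visits.

\begin{proposition}[Necessary activations]\label{prop:lower}
Let $n\ge2$. Suppose a deterministic policy has ratio at most $\Delta_n(c)$ on $[1,D]^n$ and uses at most $nK$ activations in total on the instance $(D,\dots,D)$. Then
\[
D\le(1+\sqrt c)^2(1+1/L)\,n^5c^K .
\]
\end{proposition}
\begin{proof}
Put $R=\Delta_n(c)$, $q=c^{-1/n}$, and $\gamma_i=n/R-i$. By \eqref{eq:delta}, $\sum_{i=1}^n\gamma_iq^{i-1}=0$. The $\gamma_i$ decrease, so there is $1\le s<n$ such that $\gamma_i>0$ exactly for $i\le s$. It follows that every initial partial sum of $\sum_i\gamma_iq^{i-1}$ is nonnegative. Also, \eqref{eq:delta} gives
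\[
\gamma_1\ge\frac{\sum_{i=2}^nq^i}{\sum_{i=1}^nq^i}\ge\frac q{1+q}\ge\frac1{1+\sqrt c}.
\]

Run the policy on $(D,\dots,D)$ and stop when some job first reaches service $D-1$. Let $a$ be the service vector at any time up to the stop. The instance $a+\mathbf1$ lies in $[1,D]^n$ and produces the same history up to that time. On it every job completes after time $\sum_ja_j$. Hence $n\sum_ja_j\le R(\OPT(a)+n^2)$, that is,
\begin{equation}\label{eq:state}
\sum_{i=1}^n\gamma_ia_{[i]}\le n^2 .
\end{equation}

For each of the $M\le nK$ activations up to the stop, record the cumulative service of its job when it ends; the last activation is cut at the stop. Sort the records as $x_1\le\dots\le x_M$, breaking ties arbitrarily. Add one initial record for each job, $x_{1-n}=\dots=x_0=0$. Between activations, each job \emph{holds} the index of its latest record. These $n$ indices are distinct, and an activation increases exactly one of them.

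Let $\ell$ be the $s$th largest index held at the stop, and put $k^*=\ell+s-1\le M$. We claim that
\begin{equation}\label{eq:window}
\sum_{i=1}^n\gamma_ix_{k-i+1}\le n^2\qquad(1\le k\le k^*).
\end{equation}
The number of held indices that are at least $k-s+1$ is initially below $s$ and finally at least $s$. It therefore equals $s$ after some activation. At that moment, the $i$th largest held index is at least $k-i+1$ for $i\le s$, and at most $k-i+1$ for $i>s$. By the signs of the $\gamma_i$, we have $\gamma_ix_{k-i+1}\le\gamma_ia_{[i]}$ for every $i$. Now \eqref{eq:state} gives \eqref{eq:window}.

Suppose $k^*\ge1$. Multiply \eqref{eq:window} by $q^k$ and sum over $k$:
\[
\sum_{l=1}^{k^*}x_lq^l\sum_{i=1}^{\min\{n,\,k^*-l+1\}}\gamma_iq^{i-1}
\le\frac{n^2q}{1-q}\le\frac{n^3}L .
\]
Every term of the outer sum is nonnegative, and the last is $\gamma_1x_{k^*}q^{k^*}$. With $\beta=(1+\sqrt c)n^2$ we obtain $x_{k^*}\le\beta c^Kn/L$. This also holds if $k^*\le0$, since then $x_{k^*}=0$.

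At the stop, $a_{[1]}=D-1$ and $a_{[i]}\le x_\ell\le x_{k^*}$ for $i>s$. Since $\sum_{i>s}|\gamma_i|\le n^2$, inequality \eqref{eq:state} gives $D-1\le\beta(1+x_{k^*})$. Using $1+\beta\le\beta^2$, we conclude that $D\le\beta^2(1+n/L)c^K$, which implies the claim.
\end{proof}

\begin{theorem}[Exact deterministic trade-off]\label{thm:fixed}
Fix $c>1$. For all $n\ge2$ and $D>1$, the least depth of a deterministic policy with ratio at most $\Delta_n(c)$ differs from $\log_cD$ by $O_c(\log n)$. For every fixed $n\ge2$,
\[
\lim_{K\to\infty}\cR_n(K,c^K)=\Delta_n(c).
\]
If $n_K\to\infty$ and $\log n_K=o(K)$, then $\cR_{n_K}(K,c^K)\to\Delta_\infty(c)$.
\end{theorem}
\begin{proof}
The first statement combines Theorem~\ref{thm:queue}, with $\mu=1$, and Proposition~\ref{prop:lower}. Now take $1<c_-<c<c_+$ and $D=c^K$, with $\log n=o(K)$. For large $K$, the first statement shows that depth $K$ suffices for ratio $\Delta_n(c_+)$ and does not suffice for ratio $\Delta_n(c_-)$. Let $K\to\infty$ and then $c_\pm\to c$.
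\end{proof}

\section{Batches of arbitrary size}
When the batch may be as large as a power of $D$, the adversary can let a constant fraction of the jobs finish at every scale. This changes the answer.

\begin{theorem}[Deterministic bounds for all batch sizes]\label{thm:any}
Fix $c>1$. Every limit point $R$ of $\cR(K,c^K)$ as $K\to\infty$ satisfies
\[
\max\left\{\frac{4(\sqrt c-1)}L,\ \frac{2c}{1+\sqrt c}\right\}\le R\le2\sqrt c .
\]
If $L<2$, then also $R\le\Delta_\infty\bigl(e^{3L/(2-L)}\bigr)$. In particular,
\[
R>\max\{2\sqrt c-2,\ \Delta_\infty(c),\ \Gamma(c)\},
\qquad
R=2+\tfrac12L+O(L^2)\quad(c\downarrow1).
\]
\end{theorem}
\begin{proof}
Write $D=c^K$. We prove the four bounds in turn.

\emph{Common thresholds.} The value $2\sqrt c$ is the lossless case of the formula of \citet{lossy}; we include a short argument. Run $K$ rounds with common thresholds $c,c^2,\dots,c^K$. Job $j$ completes in a round whose threshold is at most $cp_j$. Thus $C_j\le\sum_i\min\{p_i,cp_j\}$, and \eqref{eq:dilate} gives $F\le2\sqrt c\OPT$.

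\emph{A truncated queue.} Let $L<2$, $L'>3L/(2-L)$, and $c'=e^{L'}$. Run $Q_{c'}$ until at most $\mu=n/(K\sqrt D)$ jobs are unfinished, and then finish these without interruption. The last stage costs at most $\mu^2D=n^2/K^2\le2\OPT/K^2$. By Theorem~\ref{thm:queue}, the ratio is at most $\Delta_\infty(c')+2/K^2$. By \eqref{eq:count}, each job is interrupted at most
\[
KL\left(\frac3{2L'}+\frac12\right)+O_{c'}(\log K)
\]
times, uniformly in $n$. The coefficient of $K$ is below one, so the policy has depth $K$ for large $K$. Let $L'\downarrow3L/(2-L)$.

In both lower bounds, sizes are fixed while the policy runs. As the policy is deterministic, it repeats the same run when given the resulting instance from the start.

\emph{Independent clocks.} Fix a policy of depth $K$ for $n$ jobs, and put $H=n(\sqrt D-1)$. Draw independent clocks $Z_j$ with $\Pr(Z_j>t)=n/(n+t)$ for $t\ge0$. Before time $\min\{Z_j,H\}$, job $j$ completes only if it receives service $D$. Let $x_j$ be its service at that time, and set $p_j=\min\{D,x_j+1\}$.

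List the jobs by increasing clock value, and let $r_j=\#\{i:Z_i\ge Z_j\}$. Then
\[
\OPT(p)\le\frac{n(n+1)}2+\sum_jr_jx_j
=\frac{n(n+1)}2+\int_0^H\sum_jr_j\mathbf1\{j\text{ runs at }t,\ Z_j>t\}\,dt .
\]
The run up to time $t$ is determined by the values $\min\{Z_i,t\}$. Given these values, the $\nu(t)$ clocks exceeding $t$ are exchangeable, so each has conditional mean rank $(\nu(t)+1)/2$. Since $\E\nu(t)=n^2/(n+t)$,
\begin{equation}\label{eq:clockopt}
\E\OPT(p)\le\frac{n(n+1)}2+\frac H2+\frac{n^2}4\ln D .
\end{equation}

Fix a job $j$ and all other clocks, and consider the reference run with $Z_j=\infty$. Let $0=z_0\le z_1\le\dots\le z_{K+1}=H$ consist of $0$, the start times before $H$ of the activations of $j$, and enough copies of $H$. Take $t\in(z_h,z_{h+1})$. An activation lasts at most $D$, so the reference run gives $j$ no service in $(z_h+D,t]$. A clock affects the run only through service given after it has expired. Thus, if $Z_j>z_h+D$, the actual run agrees with the reference run up to $t$. In that case $j$ is either unfinished at time $t$ or has already received service $D$. The conditional probability of this event, integrated over $t\in[0,H]$, is at least
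\[
\sum_{h=0}^K\frac{n(z_{h+1}-z_h)}{n+z_h+D}
\ge\frac n{1+D/n}\sum_{h=0}^K\left(\frac{n+z_{h+1}}{n+z_h}-1\right)
\ge\frac{n(K+1)}{1+D/n}\bigl(D^{1/(2K+2)}-1\bigr).
\]
The last step is the arithmetic--geometric mean inequality, because the $K+1$ quotients have product $\sqrt D$. At most $t/D$ jobs have received service $D$ by time $t$, and $\int_0^H(t/D)\,dt\le n^2/2$. Summing over $j$ gives
\[
\E F\ge\frac{n^2(K+1)}{1+D/n}\bigl(D^{1/(2K+2)}-1\bigr)-\frac{n^2}2 .
\]
The ratio of the policy is at least $\E F/\E\OPT$. Using \eqref{eq:clockopt} and letting $n\to\infty$,
\[
\cR(K,D)\ge\frac{4(K+1)(D^{1/(2K+2)}-1)-2}{2+\ln D}.
\]
The right side tends to $4(\sqrt c-1)/L$ as $K\to\infty$.

\emph{Elimination rounds.} Fix $c^{-1/2}<\theta<1$. Put $n_k=\lceil K\theta^{k-K}\rceil$ for $0\le k\le K+1$, and consider a policy of depth $K$ for $n=n_0$ jobs. Let $S_0$ contain all jobs. During round $k\ge1$, the jobs of $S_{k-1}$ are \emph{open}: their sizes are undecided and they do not complete. The round ends once $n_k$ distinct open jobs have each ended an activation in it. These jobs form $S_k$. Every other open job is assigned size $a_j+1$.

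Halt the construction as soon as an open job reaches service $D-1$, and then assign size $a_j+1$ to all open jobs. Each round ends or is halted, since the policy must finish the instance in which all open jobs have size $D$. The halt occurs in some round $M\le K$; otherwise the jobs of $S_K$ would be unfinished after $K$ activations. Choose $S_M\subseteq S_{M-1}$ of size $n_M$ containing all open jobs served in round $M$, and put $S_{M+1}=\emptyset$.

Let $A_k=\sum_{j\in S_k\setminus S_{k+1}}(p_j-1)$. Then $A_0=0$. For $k\ge1$, the service counted by $A_k$ was given in rounds $1,\dots,k$, when at least $n_{k-1}$ jobs were unfinished. Hence $F\ge\sum_{k=1}^Mn_{k-1}A_k$. Now list the groups $S_k\setminus S_{k+1}$ by increasing $k$, in uniformly random order within each group. This yields
\[
\OPT(p)\le n^2+\sum_{k=1}^M\frac{n_k+n_{k+1}+1}2A_k
\le n^2+\frac{\theta+\theta^2+3/K}2\,F .
\]
Some job has size $D$, so $F\ge D$. Also $n^2/D\to0$, by the choice of $\theta$. Therefore $R\ge2/(\theta+\theta^2)$, and $\theta\downarrow c^{-1/2}$ gives $R\ge2c/(1+\sqrt c)$.

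\emph{Consequences.} We have $2c/(1+\sqrt c)>2\sqrt c-2$. With $x=L/4$, the clock bound equals $2e^x\sinh(x)/x$, which exceeds $\Gamma(c)$. It exceeds $\Delta_\infty(c)$ exactly when $L^2(e^{L/2}+1)<4(e^L-1-L)$. The quadratic coefficients of the two sides agree, and for $k\ge3$ the comparison of the $k$th coefficients is $k(k-1)<2^k$, which holds. Finally, the clock bound and the truncated-queue bound both equal $2+L/2+O(L^2)$.
\end{proof}

\section{Randomized thresholds}
\begin{definition}[Policy $U_c$]
Draw independent offsets $\xi_j$, uniform on $[0,1)$. In round $h=0,1,\dots$, visit the unfinished jobs by increasing offset. Serve job $j$ until it completes or its cumulative service reaches $c^{h+\xi_j}$.
\end{definition}

\begin{proposition}[Independent-offset bound]\label{prop:offset}
On every instance with $n$ jobs,
\[
\E F_{U_c}(p)\le\frac{n\Gamma(c)+L/3}{n+1}\OPT(p)\le\Gamma(c)\OPT(p).
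\]
Job $j$ is interrupted at most $\lceil\log_cp_j\rceil$ times, and at most $\log_cp_j$ times in expectation.
\end{proposition}
\begin{proof}
An interruption of $j$ in round $h$ requires $h+\xi_j<\log_cp_j$. This gives both counts.

Assign the key $h+\xi_i$ to the visit of job $i$ in round $h$. Visits take place in key order, and almost surely all keys differ. For $t>0$, let $g_i(t)$ be the least element of $\xi_i+\mathbb Z$ that is at least $\log_ct$. Job $i$ reaches service $t\le p_i$ in the visit with key $\max\{g_i(t),\xi_i\}$. Since $p_j\ge1$, job $j$ completes in the visit with key $g_j(p_j)$. For $i\ne j$, the service given to $i$ before $C_j$ is therefore at most
\[
\int_0^{p_i}\mathbf1\{g_i(t)<g_j(p_j)\}\,dt .
\]
For fixed $t$, the overshoots $g_i(t)-\log_ct$ and $g_j(p_j)-\log_cp_j$ are independent and uniform on $[0,1)$. Let $V,V'$ be two such variables and put $Y=c^{V'-V}$. The integral then has mean $\E\min\{p_i,Yp_j\}$. Direct integration gives
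\[
\E\sqrt Y=\frac{\sqrt c-1}{L/2}\cdot\frac{1-c^{-1/2}}{L/2}=\frac{\Gamma(c)}2,
\qquad
\E\min\{1,Y\}\ge1-L\,\E(V-V')^+=1-\frac L6 .
\]
Let $W=\sum_jp_j$. Apply \eqref{eq:dilate} with $y=Y$ and remove the diagonal terms:
\[
\E F\le W+\frac{\Gamma(c)}2(2\OPT-W)-\Bigl(1-\frac L6\Bigr)W
=\Gamma(c)\OPT-\frac{\Gamma(c)-L/3}2\,W .
\]
Since $\Gamma(c)\ge2+L^2/24>L/3$ and $W\ge2\OPT/(n+1)$, both inequalities follow.
\end{proof}

\begin{theorem}[Exact randomized trade-off]\label{thm:rand}
For all $K\ge2$ and $D>1$,
\[
\frac1{1+\ln D}\left(\frac{\Gamma(D^{1/K})\ln^2D}{\ln(4D)}-2\right)
\le\cR^{\rm rand}(K,D)\le\Gamma\bigl(D^{1/(K-1)}\bigr).
\]
Consequently, for every fixed $c>1$,
\[
\lim_{K\to\infty}\cR^{\rm rand}(K,c^K)=\Gamma(c).
\]
The lower bound remains valid if, on every instance, each job is only required to have at most $K$ activations in expectation.
\end{theorem}
\begin{proof}
For the upper bound, use Proposition~\ref{prop:offset} with growth factor $D^{1/(K-1)}$. No job is then interrupted more than $K-1$ times.

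For the lower bound, draw sizes in $[1,D]$ independently, with $\Pr(p_j>t)=t^{-1/2}$ for $1\le t<D$. Then $\E p_j=2\sqrt D-1$ and $\E\min\{p_i,p_j\}=1+\ln D$ for $i\ne j$. Thus
\begin{equation}\label{eq:paretoopt}
\E\OPT=\tfrac12n^2(1+\ln D)+O_D(n).
\end{equation}
Fix $\omega>0$, and charge for service at time $z$ at the rate $\omega^2/(n+z)$. Let $X_j$ be the sum of $n+C_j$ and the total charge for the service of job $j$. The machine is busy on a set of measure $W=\sum_jp_j$, and the rate decreases with time. All charges together are therefore at most $\omega^2\ln(1+W/n)$. Jensen's inequality gives
\begin{equation}\label{eq:charges}
\sum_j\E X_j\le\E F+n^2+\omega^2\ln(2\sqrt D).
\end{equation}

Fix $j$, and condition on the seed and on all other sizes. In the run with $p_j=D$, let job $j$ have $k$ activations. Let the $h$th start at time $z_h$ and raise the service from $t_{h-1}$ to $t_h$, where $t_0=0$ and $t_k=D$. For any other value of $p_j$, the run is the same until $j$ completes. Put $y_h=\max\{1,t_h\}$ and
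\[
u_h=y_{h-1}^{-1/2}-y_h^{-1/2},\qquad
v_h=2\bigl(y_h^{1/2}-y_{h-1}^{1/2}\bigr),\qquad
\delta_h=\ln(y_h/y_{h-1}).
\]
Job $j$ completes in activation $h$ with probability at least $u_h$. Its expected service in that activation is at least $v_h$. Moreover $u_hv_h=8\sinh^2(\delta_h/4)$ and $\sum_h\delta_h=\ln D$. An activation lasts at most $D$, so the conditional mean of $X_j$ is at least
\[
\sum_{h=1}^k\left(u_h(n+z_h)+\frac{\omega^2v_h}{n+z_h+D}\right)
\ge\frac{2\omega}{\sqrt{1+D/n}}\sum_{h=1}^k\sqrt{u_hv_h}
\ge\frac{2\omega\,\psi(k)}{\sqrt{1+D/n}},
\]
where $\psi(k)=\sqrt8\,k\sinh(\ln D/(4k))$. The first step is the arithmetic--geometric mean inequality, which removes the start times $z_h$. The second is convexity of $\sinh$ on $[0,\infty)$.

The function $\psi$ is a power series in $1/k$ with nonnegative coefficients, so it is convex and decreasing. Since $\E k\le K$, we have $\E\psi(k)\ge\psi(K)$. Insert this in \eqref{eq:charges} and maximize over $\omega$:
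\[
\E F\ge\frac{n^2\psi(K)^2}{(1+D/n)\ln(2\sqrt D)}-n^2,
\qquad
\psi(K)^2=\tfrac14\Gamma(D^{1/K})\ln^2D .
\]
The ratio of the policy is at least $\E F/\E\OPT$. Divide by \eqref{eq:paretoopt} and let $n\to\infty$. For $D=c^K$, both bounds tend to $\Gamma(c)$.
\end{proof}

\section{Numerical illustration}
Table~\ref{tab:values} evaluates the formulas at four growth factors. The new entries are limits as $K\to\infty$, or bounds on the limit points, whereas $\alpha_n(c)$ is valid at every depth. With doubling thresholds, the optimal randomized ratio is about one percent above $2$. It is still only about $3.06$ when thresholds grow by a factor of $100$.

\begin{table}[ht]
\centering
\caption{Ratios for $D=c^K$, rounded to two decimals. The common-shift column is $2(c-1)/(\sqrt c\ln c)$. The lower and upper bounds are those of Theorem~\ref{thm:any}.}\label{tab:values}
\begin{tabular}{rrrrrrrr}
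\toprule
&\multicolumn{3}{c}{Deterministic, fixed $n$}&\multicolumn{2}{c}{Deterministic, all $n$}&\multicolumn{2}{c}{Randomized, all $n$}\\
$c$&$\alpha_{10}$&$\Delta_{10}$&$\Delta_\infty$&lower&upper&common shift&$\Gamma$\\
\midrule
2&2.64&2.03&2.26&2.39&2.68&2.04&2.02\\
4&4.27&2.28&2.58&2.89&4.00&2.16&2.08\\
16&14.09&2.89&3.40&6.40&8.00&2.71&2.34\\
100&82.82&3.83&4.83&18.18&20.00&4.30&3.06\\
\bottomrule
\end{tabular}
\end{table}

\section{From depth to interruption costs and the full policy}
Following \citet{bridges}, now charge $\lambda s_0$ for each interruption. In our units the objective is $J=F+\lambda P$. Its clairvoyant optimum is still $\OPT$.

\begin{theorem}[A priced bound independent of the range]\label{thm:price}
For $m$ jobs of size at least one and every $\lambda\ge0$,
\[
\E J_{U_c}(p)\le\Phi_{m,\lambda}(c)\OPT(p),
\qquad
\Phi_{m,\lambda}(c)=\frac{m\Gamma(c)+L/3}{m+1}+\frac\lambda{mL}.
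\]
If $0<\lambda\le m$ and $L=2(\lambda/m)^{1/3}$, then $\Phi_{m,\lambda}(c)\le2+(\lambda/m)^{2/3}$.
\end{theorem}
\begin{proof}
Let $N(t)=\#\{j:p_j>t\}$, so that $N=m$ on $[0,1)$. By Proposition~\ref{prop:offset},
\[
L\,\E P\le\sum_j\ln p_j=\int_1^\infty\frac{N(t)}t\,dt
\le\int_1^\infty\left(\frac{N(t)^2}{2m}+\frac m{2t^2}\right)dt
=\frac1{2m}\int_0^\infty N^2\le\frac{\OPT(p)}m .
\]
Add the completion-time bound of the same proposition. For the last claim, $\sinh(x)/x\le e^{x^2/6}$ gives $\Gamma(c)\le2e^{L^2/48}\le2+L^2/12$ when $L\le2$. Hence $\Phi_{m,\lambda}(c)\le2+(\frac13+\frac12)(\lambda/m)^{2/3}$.
\end{proof}

In the full policy of \citet{bridges}, each job has a reported interval whose endpoint ratio is at most $\rho$. Jobs run without interruption by increasing upper endpoint, until the first time $\tau$ at which a job reaches its upper endpoint unfinished. Suppose this trigger occurs with $m$ jobs unfinished. Let $B$ be $m\tau$ plus the completion times of the finished jobs. The proof of Theorem~8.1 there shows that $B\le R_{n,D}\OPT(p)$, where $R_{n,D}$ is the worst-case ratio of a nonpreemptive list. It also shows that $B\le\min\{\rho,R_{n,D}\}\OPT(p)$ if only the triggering job lies outside its interval.

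\begin{proposition}[Full-policy bound]\label{prop:full}
After the trigger, run $U_c$ on the unfinished jobs, counting earlier service toward the thresholds and skipping thresholds already reached. Then
\[
\E J\le B+\left(\Phi_{m,\lambda}(c)+\frac{2\lambda}{n(n+1)}\right)\OPT(p).
\]
\end{proposition}
\begin{proof}
The continuation is a fresh run of $U_c$ on the original sizes of the $m$ jobs, with the service already received by the triggering job deleted. Deletion increases neither completion times nor interruptions. The optimum of these jobs is at most $\OPT(p)$, so Theorem~\ref{thm:price} bounds the continuation. Leaving the triggering job adds at most one interruption, and $\OPT(p)\ge n(n+1)/2$.
\end{proof}

Consider the example in Section~7 of \citet{bridges}, where $m=n=10$, $D=50$, $\rho=2$, and $R_{10,50}=545/104$. At $\lambda=1$, the deterministic fallback coefficient reported there is $3.0848$. With $c=e$, the expected coefficient in Proposition~\ref{prop:full} is below $2.005$. The single-failure guarantee there is smaller than the list guarantee for $\lambda$ up to about $1.24$. With $c=e^3$, our expected guarantee is smaller than the list guarantee for every $\lambda\le18$.

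\section{Related work}
\citet{mpt} proved that round robin has the optimal deterministic ratio $2n/(n+1)$. They also initiated the study of limited preemption in this setting, with geometric time slices and logarithmically many preemptions. \citet{blue} start the geometric levels at a size prediction. For underpredictions and growth factor $c$, they prove ratio $2c$ on one machine. They also show that sublogarithmic preemption counts force ratio $\Omega(n)$. The depth parameter, the priced fallback, and the restricted minimax statement that prompted our question are from \citet{bridges}.

The closest analyses are those of \citet{restart} for kill-and-restart scheduling and \citet{lossy} for lossy preemption. They find the exact ratios of particular common-threshold policies through Toeplitz eigenvalues. The two values quoted in the introduction are obtained by setting the recall factor to one in the formulas of \citet{lossy}. The square-root dependence on the growth factor is due to these papers, and their multi-scale tight instances are precursors of the distribution in Theorem~\ref{thm:rand}. Our lower bounds range over all policies of a given depth.

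Several techniques used here are borrowed. Cyclic schedules whose lengths grow geometrically at every step are standard in ray search and contract scheduling \citep{baeza,bernstein}, as is the study of the resulting linear recurrences. \citet{angelopoulos} trades preemptions against the acceleration ratio in that setting, where the objective is different and tasks do not complete. The adversary that declares every job nearly finished, used for \eqref{eq:state}, goes back to \citet{mpt} and appears in a similar form in \citet{restart}. \citet{benomar} use a run-time invariant of robust policies to obtain an exact consistency--robustness trade-off.

Log-uniform offsets are familiar from \citet{kao}. Job-specific random thresholds were used for flow time by \citet{kp}. The proof of Theorem~\ref{thm:rand} combines the averaging principle of \citet{yao} with a Lagrangian price on capacity, in the spirit of \citet{whittle}.

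\section{Limitations and conclusion}
All results concern unweighted jobs that are available together on one machine and have a known positive lower bound on their sizes. The exact ratios $\Delta_n(c)$ and $\Gamma(c)$ are limits for large depth; at a given finite depth we provide bounds only. For deterministic policies and arbitrary batch sizes, a gap remains at intermediate $c$, and we do not prove that the limit exists. We do not determine the randomized ratio for a fixed batch size, and we do not claim that the priced coefficient $\Phi$ is optimal.

Within these limits, staggered thresholds attain both exact values. For a fixed batch, they reduce the dependence of the deterministic guarantee on the growth factor to at most $2+\ln c$. For arbitrary batches, a deterministic ratio of order $\sqrt c$ cannot be avoided, and randomization lowers it by a factor of order $\ln^2c$ as $c\to\infty$.

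\end{document}
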